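# OPTIMAL DESIGNS FOR MIXED MODELS WITH POLYNOMIAL TRENDS OF ARBITRARY DEGREE

Claude

*Autonomous unpublished manuscript*

We study the comparison of $v$ treatments in blocks of $k$ ordered units when each block has its own random polynomial trend. Majumdar and Stufken found maximin universally optimal designs for linear trends. We find such designs for every degree $g$, provided that $k\ge m_gv$, where $m_g$ depends only on $g$. The linear dependence on $v$ cannot be improved. Correlated trend coefficients are covered as well, and semibalanced arrays are replaced by a weaker form of balance. One order of the treatments is optimal over a wide range of variance parameters; for quadratic trends we describe it explicitly through its moments. The main tool is a theorem on splitting an interval of integers into arbitrarily many sets of bounded size with prescribed power sums.

**1. Introduction.** Units that are used one after another, or that lie along a line, often change gradually from one end of a block to the other. The precision of treatment comparisons then depends on the order of the treatments within each block. If the change is curved, as when a process warms up and later deteriorates, an order that protects against a straight line may give little protection.

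Trend-free block designs for a trend common to all blocks were studied by Bradley and Yeh [2] and Chai and Majumdar [3], among others. Jacroux, Majumdar and Shah [8] obtained optimal designs for fixed linear trends that vary between blocks. Majumdar and Martin [11, 12] considered trends of low degree and developed the reduction of such problems to the choice of an order for one block. The closest result to ours is Theorem 3.6 of Majumdar and Stufken [13], which gives maximin universally optimal designs for random block effects and random linear trends whenever a suitable semibalanced array exists. We know of no corresponding solution for arbitrary degree.

The difficulty is arithmetical. Mirror-image positions cancel a linear trend, but cancelling a trend of degree $g$ requires sets of positions with equal power sums up to that degree. Prouhet's construction [16] uses each treatment $v^g$ times, and Choudhry's [4] uses it $2v^{g-1}$ times. Freiman and Litsyn [5] settled the case $v=2$ for large $k$. For most $k$, moreover, exact cancellation is impossible, and the best possible imbalance has to be identified and attained.

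We show that once the average replication $k/v$ exceeds a constant depending only on $g$, congruences are the only obstruction. The search over $v^k$ orders then reduces exactly to a lattice problem. For uncorrelated trend coefficients, this is an integer program whose number of variables is bounded in terms of $g$ alone. The constant produced by the proof is large and we do not evaluate it. For shorter blocks our results give a bound and a criterion for attaining it, but do not determine the optimal order.

Section 2 gives the model and the minimal information matrix. Optimal orders and designs are presented in Section 3, and their dependence on the variance parameters is examined in Section 4. The longer proofs are collected in Section 5.

**2. Setup and basic results.** Let $g\ge1$, $v\ge2$ and $k>g$. There are $b$ blocks, each with units labeled by $[k]=\{0,\ldots,k-1\}$. A design $d$ assigns treatment $d(p,j)$ to unit $p$ of block $j$. Let $\phi_0,\ldots,\phi_g$ be the orthonormal polynomials on $[k]$ with positive leading coefficients. Write $\phi(p)=(\phi_0(p),\ldots,\phi_g(p))'$, and let $\Phi$ have rows $\phi(p)'$. The model is

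$$
Y_{pj}=\tau_{d(p,j)}+\phi(p)'\theta+\phi(p)'\theta_j+\delta_{pj}. \tag{2.1}
$$

The treatment effects $\tau_i$ and the vector $\theta$ are fixed. The terms $\theta_j$ and $\delta_{pj}$ are random with mean zero, and coordinate $0$ of $\theta_j$ supplies the block effect. Different blocks are uncorrelated and have a common nonsingular covariance matrix $\Sigma$.

Following the maximin approach of [13], we assume only a bound in the Löwner order,

$$
\Sigma\preceq\Sigma_0=\sigma^2(I+\Phi\Gamma\Phi'),\qquad \Gamma\succeq0.
$$

Such a bound always exists, since $\Sigma\preceq 2V(\delta_j)+2\Phi V(\theta_j)\Phi'$. Put $\Lambda=\Gamma(I+\Gamma)^{-1}$. We allow all $0\preceq\Lambda\preceq I$, with an eigenvalue $1$ representing the limiting case of fixed block-specific coefficients. If $\Lambda$ is diagonal, its entries are denoted by $\lambda_0,\ldots,\lambda_g$. The setting of [13] is $g=1$ with $\Lambda$ diagonal; our $\lambda_0$ is $k$ times theirs.

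Let $C_d$ and $C_d^L$ be the information matrices for $\tau$ under $\Sigma$ and $\Sigma_0$. As in [13], and on the basis of Kiefer's criterion [9], a design is called *maximin universally optimal* if $C_d^L$ is completely symmetric and has maximal trace among all designs with the given $v,b,k$.

An *order* is a map $\pi:[k]\to\{1,\ldots,v\}$. With $e_0,\ldots,e_g$ the unit vectors, define

$$
h_i(\pi)=\sum_{p:\pi(p)=i}\phi(p),\qquad \bar h=\frac1v\sum_i h_i(\pi)=\frac{\sqrt k}{v}e_0 .
$$

Let $\pi_j$ be the order in block $j$, let $G_j$ have columns $h_i(\pi_j)-\bar h$, and put $G=\sum_jG_j$. We write $N_d=(n_{ij})$ for the treatment-block incidence matrix, $r=(r_i)$ for the replications, $R_d=\operatorname{diag}(r)$ and $K=I_v-v^{-1}\mathbf 1\mathbf 1'$.

THEOREM 2.1. *For every design, $C_d\succeq C_d^L$ and*

$$
\sigma^2C_d^L=KR_dK-\sum_{j=1}^bG_j'\Lambda G_j-\frac1bG'(I-\Lambda)G. \tag{2.2}
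$$

PROOF. Let $X$ be the unit-treatment incidence matrix, $Z=\mathbf 1_b\otimes\Phi$ and $V=I_b\otimes\Sigma$. The inequality follows from $a'C_da=\min_u(Xa-Zu)'V^{-1}(Xa-Zu)$. Let $H_j$ have columns $h_i(\pi_j)$, and put $H=\sum_jH_j$. Since $\sigma^2\Sigma_0^{-1}=I-\Phi\Lambda\Phi'$, eliminating $\theta$ gives

$$
\sigma^2C_d^L=R_d-\sum_jH_j'\Lambda H_j-b^{-1}H'(I-\Lambda)H.
$$

This matrix has zero row sums. Multiplying it on both sides by $K$ therefore gives (2.2). □

**3. Optimal designs.** For an order $\pi$, put

$$
Q(\pi)=\sum_{i=1}^v(h_i-\bar h)'\Lambda(h_i-\bar h),\qquad h_i=h_i(\pi). \tag{3.1}
$$

An order is *optimal* if it attains the least value $Q_{\min}$ of $Q$. By (2.2),

$$
\sigma^2\operatorname{trace}C_d^L\le b(k-k/v-Q_{\min}). \tag{3.2}
$$

To find $Q_{\min}$, we relax the requirement that the $h_i$ come from an order.

DEFINITION 3.1. Let $\mathcal L$ be the additive group generated by the vectors $\phi(p)$, $p\in[k]$. A *profile* is a tuple $h=(h_1,\ldots,h_v)\in\mathcal L^v$ with mean $\bar h$. We define $Q(h)$ by (3.1) and denote its infimum over all profiles by $Q^*$.

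Every order has a profile, so $Q_{\min}\ge Q^*$.

The group $\mathcal L$ has a simple description. Let $P_l=\sqrt{\nu_l}\,\phi_l$ be scaled to have leading coefficient $1/l!$. The standard formulas for discrete Chebyshev polynomials give

$$
\nu_0=k,\qquad \frac{\nu_l}{\nu_{l-1}}=\frac{k^2-l^2}{4(4l^2-1)}. \tag{3.3}
$$

Put $M(p)=\bigl(\binom p0,\ldots,\binom pg\bigr)'$. Then $(P_0(p),\ldots,P_g(p))'=UM(p)$, with $U$ unit lower triangular. The vectors $M(0),\ldots,M(g)$ form a basis of $\mathbb Z^{g+1}$. Hence, in the coordinates

$$
y_{il}=\sqrt{\nu_l}\,h_{il},
$$

$\mathcal L$ is the lattice $U\mathbb Z^{g+1}$. For an order, $y_{i0}$ is the replication $n_i$ of treatment $i$. The means over $i$ are $\bar y_0=k/v$ and $\bar y_l=0$ for $l\ge1$.

By the three-term recurrence, the entries of $U$, and hence of $U^{-1}$, are polynomials in $k$ with rational coefficients. We fix an integer $D=D(g)\ge2$ such that $DU$ and $DU^{-1}$ are integral for all $k$.

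3.1. *Optimal orders.* The following theorem is the principal step. Here $|\cdot|$ denotes Euclidean length.

THEOREM 3.2. *For every $g$ there are $\gamma>0$ and $m_g$ with the following property. If $k\ge m_gv$, then every profile satisfying $|h_i-\bar h|\le\gamma\sqrt k/v$ for all $i$ is the profile of an order.*

From now on we take $m_g$ to be at least $D\sqrt{g+1}/\gamma$ and at least $16g^2D^2$. In particular, $k=\nu_0\le\nu_1\le\cdots\le\nu_g$ when $k\ge m_gv$.

Set $\kappa=1$ if $\Lambda$ is diagonal, whether singular or not. If $\Lambda$ is positive definite and not diagonal, let $\kappa$ be the ratio of its largest to its smallest eigenvalue.

LEMMA 3.3. *Suppose that $\Lambda$ is diagonal or positive definite, and that $k\ge m_g\sqrt\kappa\,v$. Then $Q_{\min}=Q^*$. There is an optimal order whose profile $h^*$ contains at most $2^{g+1}$ distinct vectors and which, in the diagonal case, satisfies $|y_{il}-\bar y_l|\le D$ for all $i,l$.*

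In the diagonal case this leaves at most $(2D+1)^{g+1}$ candidate vectors. Both $Q$ and the constraints on a profile are linear in their multiplicities. Thus $h^*$ is found from an integer linear program with a number of variables bounded in terms of $g$.

3.2. *Trend-free orders.* An order is *trend-free* if $h_{il}=0$ for all $i$ and all $l\ge1$. Write

$$
k=mv+t,\quad 0\le t<v,\qquad \rho=\gcd\bigl(k,\operatorname{lcm}(1,\ldots,g+1)\bigr).
$$

LEMMA 3.4. *All replications in a trend-free order are multiples of $\rho$. Conversely, if $k\ge m_gv$, then any multiples $n_1,\ldots,n_v$ of $\rho$ with sum $k$ and $|n_i-k/v|\le\gamma k/v$ are the replications of a trend-free order.*

Suppose that $k\ge m_gv$ and that

$$
\rho=1\qquad\text{or}\qquad \rho v\mid k. \tag{3.4}
$$

Lemma 3.4 then gives a trend-free order with replications in $\{m,m+1\}$, and this order is optimal for every diagonal $\Lambda$. For $g=1$, condition (3.4) says that $k$ is odd or $k/v$ is an even integer. These are cases (i) and (ii) of Lemma 3.5 in [13].

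Lemma 3.4 also shows that, for $m\ge m_g$ and every $v$, the first $mv$ integers split into $v$ sets of size $m$ with equal power sums up to degree $g$ if and only if $\rho\mid m$. In contrast with [4, 16], the size of the sets need not grow with their number.

3.3. *Optimal designs.* When the blocks are combined, treatments with the same vector $h_i$ need not be distinguished.

DEFINITION 3.5. A $v\times b$ array of vectors is *$h$-balanced* if:

(a) each column is a rearrangement of the profile $h$;

(b) each vector has the same frequency in all rows;

(c) for each unordered pair of vectors, possibly equal, the number of columns in which two distinct rows show that pair does not depend on the two rows.

If $h$ is the profile of an order, each column is the profile of a relabeling of that order. Using these relabelings as blocks gives a design *based on* the array. The $v!$ rearrangements of $h$ always form an $h$-balanced array, and smaller arrays are discussed in Remark 3.7. We can now state the main result.

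THEOREM 3.6. *Consider model (2.1), with any degree $g\ge1$.*

(i) *Suppose that $\Lambda$ is diagonal or positive definite and $k\ge m_g\sqrt\kappa\,v$. Let $h^*$ be as in Lemma 3.3. Every design based on an $h^*$-balanced array is maximin universally optimal, and*

$$
\sigma^2C_d^L=\frac{b\,(k-k/v-Q^*)}{v-1}K .
$$

(ii) *For arbitrary $k$ and $\Lambda$, the matrix $C_d^L$ is completely symmetric and attains (3.2) if and only if every $\pi_j$ is optimal, $(I-\Lambda)G=0$, and $KR_dK-\sum_jG_j'\Lambda G_j$ is completely symmetric. These conditions hold for every design based on an $h$-balanced array, where $h$ is the profile of any optimal order.*

(iii) *Suppose that $\Lambda$ is diagonal, $\lambda_0>0$, $v\ge3$, $k\ge m_gv$ and (3.4) holds. A maximin universally optimal design with $b$ blocks exists if and only if there is a balanced incomplete block design with $v$ treatments and $b$ blocks of size $t$. For $t=0$ this imposes no condition, and for $t=1$ it means $v\mid b$.*

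REMARK 3.7. Suppose that an order with profile $h$ uses $k^*$ treatments. Take a $k^*\times b$ semibalanced array with uniform rows: its columns have distinct entries, and any two rows show all unordered pairs of distinct treatments equally often. In each column, give the treatment in row $a$ the $a$th nonzero vector of $h$, and give absent treatments the zero vector. Conditions (a) and (b) hold, as does (c) for pairs of nonzero vectors. The remaining cases of (c) follow by subtraction.

Thus part (ii), with the linear-trend orders of [13], contains Theorem 3.6 of that paper, and part (i) extends it to all degrees and to nondiagonal $\Lambda$. For a prime power $v$, the affine permutations of the field give $b=v(v-1)$.

Fewer blocks may suffice. For $g=1$, the proof of (iii) applies to all $k\ge2v$, because [13] supplies the trend-free orders. With $v=7$ and $k=17$ it gives seven blocks, while a semibalanced array needs at least 21. The conditions in (ii) are in the spirit of Kushner's optimality equations [10].

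REMARK 3.8. The bound on $k$ in Lemma 3.3 has the right order in $v$. Suppose that $\Lambda$ is diagonal and positive definite, $\rho=1$ and $1\le m\le g/2$. For $g\ge2$ and all large $v$, there is such a $k$ in $[v,2v)$. Every minimizing profile is then trend-free, with some replication equal to $m$.

If an order had this profile, averaging over those $m$ positions would reproduce the mean over $[k]$ of every polynomial of degree at most $g$. This fails for the square of the monic polynomial with those positions as roots. Hence $Q_{\min}>Q^*$.

**4. Robustness.** We now take $\Lambda$ diagonal and ask how accurately it has to be known. For a profile, write

$$
Q_l=\sum_i(y_{il}-\bar y_l)^2,\qquad w_l=\lambda_l/\nu_l,
$$

so that $Q=\sum_lw_lQ_l$. Any two values of $Q_l$ differ by a multiple of $D^{-2}$. There is therefore a profile $h^\circ$ that minimizes $(Q_0,\ldots,Q_g)$ lexicographically. It does not depend on $\Lambda$.

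THEOREM 4.1. *If $k\ge m_gv$, then $h^\circ$ is the profile of an order. This order is optimal whenever*

$$
\lambda_l\le k\lambda_{l-1},\qquad l=1,\ldots,g, \tag{4.1}
$$

*and in particular when all effects are fixed. For every diagonal $\Lambda$,*

$$
Q(h^\circ)-Q_{\min}\le\frac{3gv}{k(k^2-1)} .
$$

PROOF. Suppose that $y_{il}-y_{i'l}>1$ in $h^\circ$. Transferring column $l$ of $U$ from $y_i$ to $y_{i'}$ would reduce $Q_l$ and preserve $Q_0,\ldots,Q_{l-1}$. Each coordinate therefore has range at most $1$. It follows that $Q_l(h^\circ)\le v/4$ and $|h_i^\circ-\bar h|\le\sqrt{(g+1)/k}$, so Theorem 3.2 applies.

Under (4.1), formula (3.3) gives

$$
w_l\le\frac{32g^2}{k}w_{l-1}\le\frac{2}{vD^2}w_{l-1}.
$$

If the sequence $(Q_0,\ldots,Q_g)$ of a profile $h$ first differs from that of $h^\circ$ at index $l$, then

$$
Q(h)-Q(h^\circ)\ge\frac{w_l}{D^2}-\frac v4\sum_{l'>l}w_{l'}\ge0 .
$$

Finally, $h^\circ$ minimizes $Q_0$. For any diagonal $\Lambda$ its excess is thus at most $(v/4)\sum_{l\ge1}w_l\le gv/(4\nu_1)$, which is the stated bound. □

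By (3.2), a design based on an $h^\circ$-balanced array has trace efficiency $1-O(gv/k^4)$, uniformly over all diagonal $\Lambda$.

For quadratic trends, $h^\circ$ can be written down. With $x=p-(k-1)/2$, we have $P_1=x$ and $P_2=x^2/2-(k^2-1)/24$. A basis for the integer-valued quadratics in $p$ is $1,\ x,\ x(x+1)/2$ when $k$ is odd, and $1,\ x+\frac12,\ (x^2-\frac14)/2$ when $k$ is even. Hence $\mathcal L$ consists of the vectors $(n,y_1,y_2)$, $n\in\mathbb Z$, that satisfy the following congruences modulo $1$:

$$
\begin{aligned}
&y_1\equiv0,&& y_2\equiv-y_1/2-n\vartheta,&&\vartheta=(k^2-1)/24&&(k\text{ odd}),\\
&y_1\equiv n/2,&& y_2\equiv-n\vartheta,&&\vartheta=(k^2-4)/24&&(k\text{ even}).
\end{aligned}
$$

TABLE 1
*The constant for quadratic trends*

| $k \bmod 12$ | $\pm1,\pm2,\pm5$ | $\pm3,\ 6$ | $\pm4$ | $0$ |
|---|---|---|---|---|
| $\vartheta\bmod1$ | $0$ | $1/3$ | $1/2$ | $5/6$ |

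Minimizing one coordinate at a time gives $h^\circ$ as follows.

1. Take $t$ replications equal to $m+1$ and the rest equal to $m$.
2. Take $y_{i1}=0$ if $n_i(k+1)$ is even. Otherwise take $y_{i1}=\pm\frac12$, using the two signs equally often.
3. Let $f_i$ be the fractional part of $-n_i\vartheta$. The sum $f=\sum_if_i$ is an integer. Take $y_{i2}=f_i-1$ for $f$ treatments with the largest $f_i$, and $y_{i2}=f_i$ for the others.

Short blocks can also attain this profile. For $v=2$ and $k=10$, the order $2,1,1,2,2,1,1,2,2,1$ has $y_i=(5,\pm\frac12,0)$.

**5. Proofs.** For a set $S$ of nonnegative integers, write $M(S)=\sum_{p\in S}M(p)$. Put

$$
\|x\|_N=\max_{0\le l\le g}|x_l|/N^l,
$$

so that $\|M(p)\|_N\le1$ for $p\in[N]$. Constants depend only on $g$ unless stated otherwise.

Theorem 3.2 rests on three lemmas. The first finds one set of bounded size with given moments. It is a form of the Hilbert–Kamke problem, and we treat it by the usual Fourier method. The second finds an approximate partition, using the rounding argument of Beck and Fiala [1]. The third builds a network that allows all remaining errors to be corrected together. Reserving such a structure in advance is the absorption idea of Rödl, Ruciński and Szemerédi [15], and the network plays a role like that of Montgomery's bounded-degree templates [14].

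We use two published facts. Write $\mathrm e(x)=\exp(2\pi\sqrt{-1}\,x)$.

(W) *There is $C_0=C_0(g)$ such that, if $0<\delta\le1/4$ and*

$$
\Bigl|\frac1N\sum_{p\in[N]}\mathrm e\Bigl(\sum_{l=1}^g\alpha_l\binom pl\Bigr)\Bigr|\ge\delta,
$$

*then some integer $1\le q\le\delta^{-C_0}$ satisfies $\operatorname{dist}(q\alpha_l,\mathbb Z)\le\delta^{-C_0}N^{-l}$ for all $l$.*

This is the quantitative Weyl theorem in Green and Tao [6, Proposition 4.3]. Shifting their range of summation by one affects only $C_0$.

(E) *Every finite set is the vertex set of a multigraph, with degrees bounded by an absolute constant, in which each subset $A$ containing at most half of the vertices has at least $|A|$ edges to its complement.*

This is the existence of bounded-degree expanders [7], with edges repeated a bounded number of times.

LEMMA 5.1. *For every $R\ge1$ there are $L$ and $\varepsilon>0$, depending only on $g$ and $R$, with the following property. For each $N\ge1/\varepsilon$ there is $x^0\in\mathbb Z^{g+1}$ such that, whenever $w\in\mathbb Z^{g+1}$, $\|w\|_N\le R$, $F\subset[N]$ and $|F|\le\varepsilon N$, some $S\subset[N]\setminus F$ has $|S|\le L$ and $M(S)=x^0+w$.*

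PROOF. Let $X,X_1,X_2,\ldots$ be independent and uniform on $[N]$. Put $\mu=EM(X)$, $\omega=g(g+1)/2$ and

$$
\xi=\Bigl(N^{-l}\bigl[\tbinom Xl-\mu_l\bigr]\Bigr)_{l=1}^g,\qquad
\psi(u)=E\,\mathrm e(u'\xi),\qquad
\Omega=\prod_{l=1}^g[-N^l/2,N^l/2).
$$

For $x\in\mathbb Z^{g+1}$ with $x_0=n$, Fourier inversion gives

$$
N^{\omega}\Pr\Bigl(\sum_{a=1}^nM(X_a)=x\Bigr)=\int_\Omega\psi(u)^n\mathrm e(-u'\zeta)\,du,
\qquad \zeta_l=\frac{x_l-n\mu_l}{N^l}. \tag{5.1}
$$

Apply (W) with $\alpha_l=u_l/N^l$. For $\delta\le1/4$, the subset of $\Omega$ where $|\psi|\ge\delta$ has volume at most $2^g\delta^{-C_0(g+1)}$. Hence, for a fixed integer $n_0>C_0(g+1)$,

$$
\int_\Omega|\psi|^{n_0}\le C_1\qquad\text{for all }N. \tag{5.2}
$$

The vector $\xi$ is centered and bounded. Its covariance matrix $V_N$ tends to that of $(T^l/l!)_{l=1}^g$, with $T$ uniform on $[0,1]$, and this limit is positive definite. Taylor's formula therefore gives $c>0$ and $0<u_*<1/2$ such that, for large $N$,

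$$
|\psi(u)|\le\exp(-c|u|^2)\qquad(|u|\le u_*).
$$

We claim that, for some $c'>0$ and all large $N$, we have $|\psi|\le1-c'$ on the rest of $\Omega$. Otherwise there is a sequence with $N\to\infty$, $u\in\Omega$, $|u|>u_*$ and $|\psi(u)|\to1$. By (W), along a subsequence,

$$
\alpha_l=a_l/q+\beta_l/N^l,
$$

where the integers $q,a_l$ are fixed and $\beta\to\beta^*$. Splitting $[N]$ into residue classes modulo $q\,g!$ shows that $|\psi(u)|$ tends to

$$
\Bigl|\frac1{q\,g!}\sum_{p\in[q\,g!]}\mathrm e\Bigl(\sum_l\frac{a_l}q\binom pl\Bigr)\Bigr|\cdot
\Bigl|\int_0^1\mathrm e\Bigl(\sum_l\frac{\beta_l^*s^l}{l!}\Bigr)ds\Bigr| .
$$

Both factors must be $1$, so both exponentials are identically $1$. This gives $\beta^*=0$ and, on taking $p=1,\ldots,g$ in turn, $q\mid a_l$ for all $l$. Since $|\alpha_l|\le1/2$, we get $a_l=0$ and $u=\beta\to0$. This contradiction proves the claim.

By the claim and (5.2), the region $|u|>u_*$ contributes at most $C_1(1-c')^{n-n_0}$ to (5.1). In the other region, replace $u$ by $u/\sqrt n$. Taylor's formula and the dominating function $\exp(-c|u|^2)$ show that $n^{g/2}$ times (5.1) equals

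$$
\int_{\mathbb R^g}\exp(-2\pi^2u'V_Nu)\,du+o(1)\qquad(n\to\infty),
$$

uniformly over large $N$ and over $\max_l|\zeta_l|\le2R+1$. Consequently there are $n_1\ge n_0+2$ and $c''>0$ such that (5.1) is at least $c''n^{-g/2}$ for all such $N,\zeta$ and all $n\ge n_1$.

Let $x^0$ be $(n_1+\lceil R\rceil)\mu$ rounded down coordinatewise, and put $L=n_1+2\lceil R\rceil$. For $x=x^0+w$ we have $n_1\le n=x_0\le L$ and $\|x-n\mu\|_N\le2R+1$. Thus the sum equals $x$ with probability at least $c''L^{-g/2}N^{-\omega}$.

Now consider the event that the sum equals $x$ while some $X_a$ lies in $F$ or two of the $X_a$ coincide. Conditioning on the one or two variables involved, and using (5.1) and (5.2) for the others, bounds its probability by

$$
C_1\frac{L|F|+L^2}{N}N^{-\omega}\le C_1(L+L^2)\varepsilon N^{-\omega}.
$$

For small $\varepsilon$ this is less than the lower bound above, so the required set exists. □

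LEMMA 5.2. *There is $\gamma>0$ with the following property. Let $k\ge1/\gamma$, and suppose that*

$$
\sum_{i=1}^vx_i=M([k]),\qquad \|x_i-M([k])/v\|_k\le\gamma k/v. \tag{5.3}
$$

*Let $A_1,\ldots,A_v\subset[k]$ be disjoint, with $|A_i|\le\gamma k/v$. Then $[k]$ has a partition into sets $B_i\supset A_i$ such that $\|M(B_i)-x_i\|_k\le2(g+1)$ for all $i$.*

PROOF. In this proof, divide coordinate $l$ of every moment vector by $k^l$. Let $W$ be the complement of $\bigcup_iA_i$, and put

$$
J=\frac1k\sum_{p\in W}M(p)M(p)'.
$$

This matrix is within $O(\gamma)$ of the Gram matrix of the functions $s^l/l!$ on $[0,1]$. Hence $J^{-1}$ is bounded when $\gamma$ is small.

The vectors $a_i=x_i-M(A_i)-M(W)/v$ sum to zero, and their entries have modulus at most $3\gamma k/v$. For small $\gamma$, the numbers

$$
f_{ip}=\frac1v+\frac1kM(p)'J^{-1}a_i,\qquad p\in W,
$$

are therefore nonnegative. They satisfy

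$$
\sum_if_{ip}=1,\qquad \sum_{p\in W}f_{ip}M(p)=x_i-M(A_i). \tag{5.4}
$$

We round these numbers to $0$ or $1$. Suppose that $n>0$ of them are fractional, and hold the others fixed. Retain the first equation in (5.4) for each $p$ having a fractional variable. Such a $p$ has at least two, so this gives at most $n/2$ equations. Retain the $g+1$ moment equations for each $i$ having more than $2(g+1)$ fractional variables. This gives fewer than $n/2$ equations.

We can thus move the fractional variables, preserving the retained equations, until one of them reaches $0$ or $1$. Repeating this step produces a partition. Once the equations for $i$ have been dropped, at most $2(g+1)$ of its variables change, each by at most $1$ in total. This gives the bound. □

In the next lemma, each arc $a$ of a directed multigraph has a vector label $w_a$. The *net inflow* of a set of arcs at a node is the sum of the labels of its entering arcs minus the sum of the labels of its leaving arcs.

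LEMMA 5.3. *There is $C\ge1$ with the following property. Let $N=q^{g+1}$, where $q\ge2$ is a power of $2$. There is a directed multigraph with at most $CN$ nodes, including the elements of $[N]$, with degrees at most $C$ and labels $w_a\in\mathbb Z^{g+1}$, $\|w_a\|_N\le1$, such that whenever*

$$
z\in\{-1,0,1\}^{[N]},\qquad \sum_pz_pM(p)=0,
$$

*some set of arcs has net inflow $z_pM(p)$ at each $p\in[N]$ and zero at every other node.*

PROOF. For an abelian group, consider formal integer combinations of symbols $\langle w\rangle$, one for each element $w$. The *value* of $\sum c_w\langle w\rangle$ is $\sum c_ww$, and its *length* is $\sum|c_w|$. A *relation* is a combination of value zero. All lists of relations below are independent of $z$, may contain repetitions, and include the negative of each entry.

*Step 1: relations in a finite group.* Let $\mathbb G=\bigoplus_{l=1}^g\mathbb Z/N^l\mathbb Z$, and let $\bar M(p)$ be the image of the last $g$ coordinates of $M(p)$. We construct a list of relations over $\mathbb G$, of total length $O(N)$, such that $\sum_pz_p\langle\bar M(p)\rangle$ is always the sum of a sublist. We do so by reducing this combination to zero in four stages.

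(a) For $J\subset\{0,\ldots,g\}$, obtain $p_J$ from $p$ by replacing its base-$q$ digits outside $J$ by zero. Differences of order $g+1$ annihilate polynomials of degree at most $g$, so

$$
\sum_J(-1)^{g+1-|J|}\langle\bar M(p_J)\rangle
$$

is a relation. List it for every $p$, and subtract it with coefficient $z_p$. What remains is $\sum_{y\in\mathcal Y}c_y\langle\bar M(y)\rangle$, where $\mathcal Y$ is the set of elements of $[N]$ with a zero digit.

Here $|\mathcal Y|\le(g+1)q^g$. Also $|c_y|\le n_y$, where $n_y$ counts the pairs $(p,J)$ with $J$ proper and $p_J=y$. Thus $\sum_yn_y\le2^{g+1}N$.

(b) Let $\Delta(w)=2\langle w\rangle-\langle2w\rangle$, which is a relation. If $c\ge0$ has binary digits $\epsilon_s$, then

$$
c\langle w\rangle=\sum_s\epsilon_s\langle2^sw\rangle+\sum_s\lfloor c/2^{s+1}\rfloor\Delta(2^sw).
$$

Negative $c$ is handled by changing signs. For each $y$ and $s\ge0$, list $\lfloor n_y/2^{s+1}\rfloor$ copies of $\Delta(2^s\bar M(y))$. Their total length is $O(N)$. After subtraction, we are left with coefficients $0,\pm1$ on the fixed family of symbols $\langle2^s\bar M(y)\rangle$, indexed by the pairs $(y,s)$ with $2^s\le n_y$. This family has $n=O(q^g\log N)$ members.

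(c) For each member, list the relation expressing it, by binary expansion of its coordinates, as a sum of distinct symbols $\langle2^se_l\rangle$ with $2^s<N^l$. The total length is $O(n\log N)$. After subtraction we have $\sum_{l,s}c_{ls}\langle2^se_l\rangle$, with $|c_{ls}|\le n$.

(d) This combination still has value zero, so $N^l$ divides $\sum_sc_{ls}2^s$ for each $l$. The carries

$$
f_{ls}=2^{-s-1}\sum_{s'\le s}c_{ls'}2^{s'}
$$

are therefore integers of modulus at most $n$. With $s_l=\log_2N^l-1$,

$$
\sum_{s=0}^{s_l}c_{ls}\langle2^se_l\rangle=\sum_{s=0}^{s_l}f_{ls}\Delta(2^se_l)+f_{ls_l}\langle0\rangle .
$$

It suffices to list $n$ copies of each $\Delta(2^se_l)$ and $gn$ copies of the relation $\langle0\rangle$. Since $n\log N=O(q^g\log^2N)=O(N)$, Step 1 is complete.

*Step 2: short relations over the integers.* Write a listed relation as $\sum_{a=1}^{\ell}\epsilon_a\langle w_a\rangle$ with $\epsilon_a=\pm1$. Let $u_a$ be the value of its first $a$ terms, so that $u_0=u_\ell=0$. Replace it by the $\ell$ relations

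$$
\langle u_{a-1}\rangle+\epsilon_a\langle w_a\rangle-\langle u_a\rangle,
$$

whose sum it is. We now have $O(N)$ relations, each of length at most $3$.

Lift each element of $\mathbb G$ to its representative $(0,w_1,\ldots,w_g)$ with $0\le w_l<N^l$. A lifted relation has value $\sum_{l\ge1}c_lN^le_l$ with $|c_l|\le3$. Subtracting $\sum_lc_l\langle N^le_l\rangle$ makes it a relation over $\mathbb Z^{g+1}$. The lift of $\bar M(p)$ is $M(p)-e_0$, so for each $p$ we also list

$$
\langle M(p)\rangle-\langle M(p)-e_0\rangle-\langle e_0\rangle .
$$

By Step 1, $\sum_pz_p\langle M(p)\rangle$ differs from the sum of a sublist by a combination of the symbols $\langle N^le_l\rangle$, $0\le l\le g$. This difference has value zero, and so it vanishes by linear independence.

We have obtained $O(N)$ relations $\varrho_s$ of length at most a constant $B\ge1$, involving only vectors with $\|w\|_N\le1$, such that

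$$
\sum_pz_p\langle M(p)\rangle=\sum_{s\in I(z)}\varrho_s \tag{5.5}
$$

for some index set $I(z)$.

*Step 3: routing.* The nodes are the points $p\in[N]$ and the indices $s$. For a vector $w$, let $\mathcal V_w$ consist of the points with $M(p)=w$ and the indices for which $\langle w\rangle$ occurs in $\varrho_s$. Put a multigraph as in (E) on $\mathcal V_w$, and replace each edge by $B$ arcs in each direction, all labeled $w$. Each node lies in at most $B$ of the sets $\mathcal V_w$, so the degrees are bounded.

On $\mathcal V_w$, give a point $p$ the demand $z_p$. Give an index $s\in I(z)$ minus the coefficient of $\langle w\rangle$ in $\varrho_s$, and give the other indices demand zero. By (5.5), these demands sum to zero, and each has modulus at most $B$. The total demand of a subset $A$ thus has modulus at most $B\min(|A|,|\mathcal V_w\setminus A|)$. By (E), this does not exceed the number of arcs labeled $w$ that enter $A$. The integral max-flow min-cut theorem gives a set of these arcs that meets the demands.

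Take the union of these sets over $w$. The net inflow at $p$ is $z_pM(p)$. At $s\in I(z)$ it is minus the value of $\varrho_s$, which is zero, and at the other indices it is zero as well. □

PROOF OF THEOREM 3.2. Write $M(p)=\Xi\phi(p)$. The matrix $\Xi$ is invertible, and by orthonormality its row $l$ has length at most $k^{l+1/2}$. With $\gamma$ from Lemma 5.2, the vectors $x_i=\Xi h_i$ are therefore integral and satisfy (5.3). We must partition $[k]$ into sets with moments exactly $x_i$.

We first fix the constants. Take $C$ from Lemma 5.3, and $(L_1,\varepsilon_1)$ from Lemma 5.1 with $R=1$. Choose $0<\eta<1$ such that

$$
(1+2C^2L_1)\eta\le\varepsilon_1,\qquad C(1+CL_1)\eta\le\gamma/2 .
$$

Next take $(L_2,\varepsilon_2)$ from Lemma 5.1 with $R=R_2=2(g+1)(2^{g+1}/\eta)^g$. All these constants depend only on $g$.

Let $N$ be the largest power of $2^{g+1}$ not exceeding $\eta k$, so that $k/N\le2^{g+1}/\eta$. If $k/v$ exceeds a sufficiently large constant $m_g$, then

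$$
k\ge\max(1/\varepsilon_1,1/\gamma),\qquad N\ge\max(2^{g+1},1/\varepsilon_2),
$$

$$
vL_2\le\varepsilon_2N,\qquad L_2+1+CL_1\le\frac{\gamma k}{2v}.
$$

Let $x^{(1)}$ be the base vector of Lemma 5.1 for the interval $[k]$ and $R=1$. Let $x^{(2)}$ be the one for $[N]$ and $R=R_2$.

*Reserving positions.* Take the network of Lemma 5.3. Assign each node to a treatment, called its *owner*, so that no treatment owns more than $CN/v+1$ nodes. For each arc $a$, choose sets $S_a,S_a'\subset[k]\setminus[N]$ of size at most $L_1$, all mutually disjoint, with

$$
M(S_a)=x^{(1)},\qquad M(S_a')=x^{(1)}+w_a .
$$

Lemma 5.1 allows us to choose them one at a time, because at most $(1+2C^2L_1)N\le\varepsilon_1k$ positions are ever forbidden. Give $S_a$ to the owner of the head of $a$, and $S_a'$ to the owner of its tail. Exchanging the two sets later will transfer the moment $w_a$ from the owner of the tail to the owner of the head.

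Since $vL_2\le\varepsilon_2N$, we can likewise choose disjoint sets $T_1,\ldots,T_v\subset[N]$ of size at most $L_2$ with $M(T_i)=x^{(2)}$. Give $T_i$ to treatment $i$. Give each point of $[N]$ outside $T=\bigcup_iT_i$ to its owner. Each treatment has now received at most

$$
L_2+(CN/v+1)(1+CL_1)\le\gamma k/v
$$

positions.

*An approximate partition.* Extend this assignment by Lemma 5.2 to a partition $B_1,\ldots,B_v$. The errors $u_i=x_i-M(B_i)$ are integral, sum to zero and satisfy

$$
\|u_i\|_N\le2(g+1)(k/N)^g\le R_2 .
$$

*Correcting the errors.* By Lemma 5.1, choose mutually disjoint sets $T_1',\ldots,T_v'\subset[N]$ with $M(T_i')=x^{(2)}+u_i$. They are allowed to meet $T$. Put $T'=\bigcup_iT_i'$ and $z=\mathbf 1_{T'}-\mathbf 1_T$. Then

$$
\sum_pz_pM(p)=\sum_iu_i=0.
$$

Reassign $[N]$ by giving $T_i'$ to treatment $i$ and every point outside $T'$ to its owner. The moment of treatment $i$ becomes

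$$
x_i-\sum_{p\in[N]\text{ owned by }i}z_pM(p).
$$

Finally, take the arcs supplied by Lemma 5.3 for $z$, and exchange $S_a$ with $S_a'$ for each of them. Treatment $i$ gains the total net inflow at the nodes it owns, which is exactly the sum subtracted above. Its moment is now $x_i$. □

PROOF OF LEMMA 3.3. Since $DU^{-1}$ is integral, $\mathcal L$ contains the vectors $D\nu_l^{-1/2}e_l$. Each has length at most $D/\sqrt k$.

Suppose first that $\Lambda$ is diagonal. If $y_{il}-y_{i'l}>D$, transfer $D\nu_l^{-1/2}e_l$ from $h_i$ to $h_{i'}$. This does not increase $Q$, and it strictly decreases $\sum_i|h_i-\bar h|^2$. As $\mathcal L$ is discrete, repetition ends at a profile in which every $y$-coordinate has range at most $D$. There are finitely many such profiles, so $Q^*$ is attained. If $\Lambda$ is positive definite, attainment follows directly from discreteness.

In either case, let $h^*$ be a minimizer of $Q$ for which $\sum_i|h_i^*-\bar h|^2$ is least. If two distinct vectors in $h^*$ were congruent modulo $2\mathcal L$, replacing both by their midpoint would contradict this choice. There are thus at most $2^{g+1}$ distinct vectors. In the diagonal case, the transfer argument shows that every $y$-coordinate of $h^*$ has range at most $D$.

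In the nondiagonal positive definite case, put $u=h_i^*-h_{i'}^*$. Rounding coordinatewise gives $a\in\mathcal L$ with $|u-2a|\le D\sqrt{(g+1)/k}$. Transferring $a$ from $h_i^*$ to $h_{i'}^*$ changes $Q$ by

$$
\tfrac12\bigl[(u-2a)'\Lambda(u-2a)-u'\Lambda u\bigr].
$$

This must be nonnegative, so $|u|\le\sqrt\kappa\,|u-2a|$.

In both cases,

$$
|h_i^*-\bar h|\le D\sqrt{\kappa(g+1)/k}\le\gamma\sqrt k/v.
$$

By Theorem 3.2, $h^*$ is the profile of an order. □

PROOF OF LEMMA 3.4. A treatment with replication $n$ in a trend-free order has $h_i=ne_0/\sqrt k$. This vector lies in $\mathcal L$ exactly when $nM([k])/k$ is integral. The coordinates of $M([k])/k$ are

$$
\frac1k\binom ks=\frac1s\binom{k-1}{s-1},\qquad s=1,\ldots,g+1.
$$

Each reduced denominator divides both $k$ and $s$, and hence divides $\rho$. If $s$ is a prime power dividing $k$, Lucas's theorem shows that $\binom{k-1}{s-1}$ is coprime to $s$, so the denominator is exactly $s$. The least common denominator is therefore $\rho$. This proves necessity, and Theorem 3.2 gives sufficiency. □

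PROOF OF THEOREM 3.6. By (2.2), equality holds in (3.2) exactly when every $\pi_j$ is optimal and $(I-\Lambda)G=0$. The equivalence in (ii) follows.

For a design based on an $h$-balanced array, conditions (a) and (b) of Definition 3.5 give $G=0$, equal replications, and a constant diagonal in $\sum_jG_j'\Lambda G_j$. Since $\Lambda$ is symmetric, condition (c) makes the off-diagonal entries equal. This completes (ii). Part (i) now follows from Lemma 3.3, because a completely symmetric matrix with zero row sums is a multiple of $K$.

For (iii), Lemma 3.4 provides a trend-free order with replications in $\{m,m+1\}$. The amount subtracted from the trace in (2.2) by the coordinate $l=0$ is

$$
\frac{\lambda_0}{k}\sum_{i,j}\Bigl(n_{ij}-\frac kv\Bigr)^2+\frac{1-\lambda_0}{bk}\sum_i\Bigl(r_i-\frac{bk}v\Bigr)^2 .
$$

The coordinates $l\ge1$ subtract nonnegative definite matrices. For any $b$, use relabelings of the trend-free order and allot the extra replicates cyclically. This minimizes both displayed sums and makes all the other subtracted matrices zero.

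Every design of maximal trace must therefore have $n_{ij}\in\{m,m+1\}$ and

$$
\sigma^2C_d^L=R_d-\frac{\lambda_0}kN_dN_d'-\frac{1-\lambda_0}{bk}rr'. \tag{5.6}
$$

The diagonal entries of (5.6) for treatments $i\ne i'$ differ by

$$
(r_i-r_{i'})\Bigl[1-\lambda_0\frac{2m+1}k-(1-\lambda_0)\frac{r_i+r_{i'}}{bk}\Bigr].
$$

Since $v\ge3$ and $m\ge2$, we have $2m+1<k$ and $r_i+r_{i'}<bk$, so the bracket is positive. Complete symmetry thus forces equal replications. Because $\lambda_0>0$, it then forces equal off-diagonal entries in $N_dN_d'$. Hence $(n_{ij}-m)$ is the incidence matrix of a balanced incomplete block design with blocks of size $t$.

Conversely, use such a block design to allot the extra replicates, and order each block to be trend-free. The resulting design has maximal trace, and (5.6) is completely symmetric. □

REFERENCES

[1] Beck, J. and Fiala, T. (1981). "Integer-making" theorems. *Discrete Appl. Math.* **3** 1–8.

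[2] Bradley, R. A. and Yeh, C.-M. (1980). Trend-free block designs: Theory. *Ann. Statist.* **8** 883–893.

[3] Chai, F.-S. and Majumdar, D. (1993). On the Yeh–Bradley conjecture on linear trend-free block designs. *Ann. Statist.* **21** 2087–2097.

[4] Choudhry, A. (2019). An improvement of Prouhet's 1851 result on multigrade chains. arXiv:1908.11192.

[5] Freiman, G. and Litsyn, S. (1999). Asymptotically exact bounds on the size of high-order spectral-null codes. *IEEE Trans. Inform. Theory* **45** 1798–1807.

[6] Green, B. and Tao, T. (2012). The quantitative behaviour of polynomial orbits on nilmanifolds. *Ann. of Math.* **175** 465–540.

[7] Hoory, S., Linial, N. and Wigderson, A. (2006). Expander graphs and their applications. *Bull. Amer. Math. Soc.* **43** 439–561.

[8] Jacroux, M., Majumdar, D. and Shah, K. R. (1997). On the determination and construction of optimal block designs in the presence of linear trends. *J. Amer. Statist. Assoc.* **92** 375–382.

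[9] Kiefer, J. (1975). Construction and optimality of generalized Youden designs. In *A Survey of Statistical Design and Linear Models* (J. N. Srivastava, ed.) 333–353. North-Holland, Amsterdam.

[10] Kushner, H. B. (1997). Optimal repeated measurements designs: The linear optimality equations. *Ann. Statist.* **25** 2328–2344.

[11] Majumdar, D. and Martin, R. J. (2002). Finding optimal designs in the presence of trends. *J. Statist. Plann. Inference* **106** 177–190.

[12] Majumdar, D. and Martin, R. J. (2004). Efficient designs based on orthogonal arrays of type I and type II for experiments using units ordered over time or space. *Stat. Methodol.* **1** 19–35.

[13] Majumdar, D. and Stufken, J. (2008). Optimal designs for mixed models in experiments based on ordered units. *Ann. Statist.* **36** 1090–1107.

[14] Montgomery, R. (2019). Spanning trees in random graphs. *Adv. Math.* **356** 106793.

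[15] Rödl, V., Ruciński, A. and Szemerédi, E. (2006). A Dirac-type theorem for 3-uniform hypergraphs. *Combin. Probab. Comput.* **15** 229–251.

[16] Wright, E. M. (1959). Prouhet's 1851 solution of the Tarry–Escott problem of 1910. *Amer. Math. Monthly* **66** 199–201.
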